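# Transport Paths versus Wasserstein Geodesics: When the Cost of a Curriculum Does Not Depend on Its Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Curricula for reinforcement learning are often built from task distributions along a Wasserstein geodesic. We determine what such curricula cost and show when their dependence on distance can be removed. We assume a known return threshold with a constant margin, a routine that solves a task in $m$ episodes given a solution of an adjacent task, and a known model class whose success predicate has Littlestone dimension $d$. Contexts may control initial states, dynamics and rewards.

A learner that can reset anywhere on sampled paths from easy tasks to targets solves all but an $\varepsilon$ fraction of the targets, in expectation, with $O(dm+\frac d\varepsilon\log\frac2\varepsilon)$ episodes. The bound does not depend on the length of the paths. More generally, for every finite task graph and every family of task distributions offered to the learner, one cut constant determines the minimax cost on $d$ disjoint copies of the graph. This holds up to constant factors in the cost and in $\varepsilon$, and up to the additive term $\frac d\varepsilon\log\frac2\varepsilon$. If many instances of a task must share one pace and $\varepsilon$ is small, the cost is $\Theta(d(m+W/\varepsilon))$ up to that term, where $W$ is the Wasserstein distance from the easy tasks to the target. Finally, for log-concave returns with one parameter that solves every task on the paths, REINFORCE with bisection pays only logarithmically for path length. On an explicit family it needs polynomially many episodes, while every learner with a shared pace needs exponentially many.

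## 1 Introduction

With sparse rewards, an agent may never observe a success on the tasks it is meant to solve. Curriculum reinforcement learning (CRL) leads it there through easier tasks. Huang et al. [1] proposed GRADIENT, which trains on successive points of the Wasserstein geodesic between a source and a target task distribution. For contexts that set only the start state, they bound the loss from reusing one stage's optimal policy in the next stage. They leave open whether optimal transport can explain the sample complexity of CRL, and how to treat contexts that change dynamics or rewards.

Behind this design is a natural belief: a curriculum costs as much as it is long, so one should find the shortest. General sample bounds for curricula do grow with the number of tasks [5, 6]. Finding the shortest curriculum, however, requires a task metric and the solution of a transport problem.

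Consider many corridors of length $L$. Each contains one unfamiliar door, at a position that varies between corridors. A stage of the geodesic starts the agent equally far from the goal in every corridor. Whichever stage is chosen, only about one episode in $L$ starts just in front of the door. In the others, the agent already knows what to do or has almost no chance of success. A teacher who follows one corridor can find the door by bisection, and the lesson then carries over to similar doors elsewhere.

The geodesic records where the probability mass is at each stage. A transport plan also records which easy task leads to which hard one. We show that this information can remove the dependence on distance altogether. Our contributions are as follows.

1. **A bound without length.** Assume a known threshold, local fine-tuning and finite Littlestone dimension $d$. Then bisecting arbitrary valid paths takes $O(d)$ fine-tuning runs in expectation, however long the paths are (Theorem 4.1).
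2. **The cost of any family of task distributions.** Under the same assumptions, a cut constant gives upper and lower bounds for every finite task graph. The lower bound uses $d$ copies of the graph. The bounds match up to constants, a rescaling of the error and an additive verification term (Theorem 4.2). The constant is a bottleneck cost when tasks can be chosen individually. It is given by a truncated Wasserstein distance when many instances share a pace (Theorem 4.3).
3. **A policy-gradient version.** For log-concave returns with a common good parameter, no model class or fine-tuning routine is needed (Theorem 5.1). This gives an explicit exponential separation from shared pacing (Proposition 5.2).

## 2 Related Work

**CRL as an interpolation of distributions.** Self-paced learning [3], CURROT [2] and GRADIENT [1] move a task distribution towards the target. Shin and Alvarez-Melis [4] use Wasserstein paths to study the components of curriculum design. In gradual domain adaptation, Wang et al. [7] motivate geodesics by minimizing an upper bound on the error. Our results include lower bounds for all learners with a given form of access to tasks.

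**Sample complexity of curricula.** Li et al. [5] analyze tabular policy gradient under changing rewards, with a cost linear in the number of stages. Xu et al. [6] allow function approximation, and their bound is quadratic in the number of tasks. Rajaraman et al. [8] obtain $\tilde O(dC+d/\varepsilon)$ rollouts when a reference model covers the correct responses on the target with coefficient $C$. Theorem 4.1 has the same shape but needs only a chain of easy steps to the target. Their sequel [9] uses the compositional structure of semiautomata to obtain a cost subpolynomial in the sequence length, with an offline learning oracle. These works make different assumptions from ours. In particular, Theorem 4.1 is a statistical result and is not computationally efficient in general.

**Training at the frontier.** Choosing tasks of intermediate difficulty is an established idea [10, 12], as is keeping a separate frontier for each demonstration [11]. Tzannetos et al. [12] analyze its one-step benefit. Vastola and Rajan [13] study exploration schedules in a Gaussian pursuit model. Aphale and Singh [14] give a two-context example in which synchronized pacing fails, and note that it does not cover mixtures of levels. Theorem 4.3 covers mixtures, adaptive schedules and replay.

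**Bisection and online learning.** Binary search inside a counterexample is due to Rivest and Schapire [15]. Nowak [16] shows that a connected query space helps one find queries that split a version space, and Dasarathy et al. [17] bisect paths to find cut edges. These are the closest precedents for Algorithm 1. Our predictor is the known weighted form of Littlestone's algorithm [18, 19, 20], applied to partial concepts [21]. We include its short analysis.

## 3 Preliminary

### 3.1 Contextual Markov Decision Process

A model $M$ assigns an episodic MDP to each context $c\in\mathcal C$. The initial distribution, transitions and rewards may all depend on $c$. Returns lie in $[0,1]$, and $J_M(c,\pi)$ is the expected return of policy $\pi$ in context $c$. The learner knows a class $\mathcal M$ containing the true model, whose return we write as $J$. A contextual policy $\hat\pi$ assigns a policy $\hat\pi(c)$ to each context. For infinite spaces, all events below are assumed measurable.

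### 3.2 Optimal Transport

For a cost $D$ on pairs of contexts, $\mathcal W_D(\mu,\nu)$ is the least value of $\mathbb E\,D(c',c)$ over couplings of $c'\sim\mu$ and $c\sim\nu$. Suppose $D$ is a shortest-path distance. Joining optimally coupled pairs by shortest paths gives a distribution over paths. Moving mass along them gives a Wasserstein geodesic, or displacement interpolation [22].

### 3.3 Littlestone Dimension

Let $V$ be a class of partial functions with values $+$ and $-$. A complete binary tree with an input at each internal node is *shattered* if, for every root-to-leaf path, some member of $V$ takes the signs prescribed by that path. The largest depth of a shattered tree is $\operatorname{Ldim}V$, with $\operatorname{Ldim}\emptyset=-1$. For finite nonempty $V$, $\operatorname{Ldim}V\le\log_2|V|$.

## 4 Curriculum Reinforcement Learning along Transport Paths

### 4.1 Problem Formulation

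Fix a known threshold $\bar G\in(0,1]$, a margin $\eta\in(0,1/5]$ and a target distribution $\nu$. For each context in a set $S$ of *easy* contexts, the learner knows a policy with return at least $\bar G$ in every model. Define
$$\operatorname{err}(\hat\pi)=\nu\{c:\ J(c,\hat\pi(c))<\bar G-2\eta\}.$$
A learner *has error* $\varepsilon\in(0,1)$ if $\mathbb E\operatorname{err}(\hat\pi)\le\varepsilon$ in every model. Its *cost* is its largest expected number of episodes over the models. We write
$$v=\frac{\log(2/\varepsilon)}{\eta^2\varepsilon}$$
for a term that pays for verifying policies on the target.

A *menu* $\mathcal P$ is a set of distributions on $\mathcal C$ such that $\nu$ is a mixture of its members. In each episode, the learner either draws a fresh context from a member of its choice or reuses a context drawn earlier. It sees the context before choosing a policy, and all its choices may depend on the history. The barycenters used by GRADIENT form one menu. The set of all point masses is another.

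### 4.2 Contextual Distances

We measure proximity between tasks by the number of episodes needed for transfer.

**Assumption 4.1 (Local fine-tuning).** The learner knows costs $m(c',c)\in\{1,2,\dots,\infty\}$ and a routine $\mathrm{FineTune}(c',c,\pi)$. When $m(c',c)<\infty$, the routine plays at most $m(c',c)$ episodes, all in $c$, and returns a policy $\pi'$. In every model, if $J(c',\pi)\ge\bar G-\eta$, then $J(c,\pi')\ge\bar G$ with probability at least $0.95$.

Here are two examples.

* *Start states.* Let the dynamics be deterministic with action set $\mathcal A$, let the return indicate reaching the goal, and let $\bar G=1$. A context is a state and a remaining time. Suppose $c'$ is a successor of $c$. Try each first action twice, continue with $\pi$, and return a successful action sequence. This fails with probability at most $\eta^2<0.05$, so $m(c',c)=2|\mathcal A|$ is valid.
* *Changing dynamics or rewards.* Suppose $m_0$ episodes lift any policy of return at least $\bar G-2\eta$ in a context to return $\bar G$ there, with probability $0.95$. Suppose also that $J(\gamma(s),\pi)$ is $\Lambda$-Lipschitz in $s\in[0,1]$ along a curve $\gamma$, for every $\pi$. Then $\gamma$ splits into $\lceil\Lambda/\eta\rceil$ steps of cost $m_0$.

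Let $D_b(c',c)$ be the least number of steps, each of cost at most $b$, that lead from $c'$ to $c$. Put
$$r_b(c)=\min_{c'\in S}D_b(c',c),\qquad W_b=\mathbb E_\nu\, r_b=\min_{\mu\text{ on }S}\mathcal W_{D_b}(\mu,\nu).$$
The last equality holds by coupling each target with a nearest easy context.

**Definition 4.1 (Cut constant).** Let $\mathcal C$ be finite. For $U\subseteq\mathcal C\setminus S$ and an integer $b\ge1$, let
$$\partial_bU=\{c\in U:\ m(c',c)\le b\text{ for some }c'\notin U\}.$$
Define
$$\kappa(U)=\min\{b:\ \rho(\partial_bU)\ge1/b\text{ for some }\rho\in\mathcal P\},\qquad \kappa_\varepsilon=\max_{\nu(U)>\varepsilon}\kappa(U).$$
An empty minimum is $\infty$, and an empty maximum is $1$.

Think of $U$ as the set of unsolved tasks. Then $\kappa(U)$ measures the effort of drawing a task on its frontier and solving that task.

Our second assumption lets the learner generalize between tasks.

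**Assumption 4.2 (Generalization).** Each model labels a pair $(c,\pi)$ with $+$ if $J_M(c,\pi)\ge\bar G-\eta/2$, and with $-$ if $J_M(c,\pi)<\bar G-\eta$. Other pairs are unlabeled. These labelings have Littlestone dimension at most a known integer $d\ge1$.

A finite class satisfies this for any $d\ge\log_2|\mathcal M|$, whatever the number of states and contexts.

### 4.3 Algorithms

Both algorithms maintain a predictor that *trusts* some pairs $(c,\pi)$. A context is *covered* if it has a trusted policy, and $\hat\pi(c)$ denotes one such policy. On uncovered contexts, $\hat\pi$ is arbitrary.

The predictor changes only after a *report*: a trusted pair is reported $-$, or an untrusted pair is reported $+$. A report is *false* unless the true model gives the pair the reported label.

**Lemma 4.1.** Under Assumption 4.2, there is a predictor that always covers $S$ and has the following property. Any sequence of reports, of which $\ell$ are false, has length at most $5(d+\ell)$.

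Set $T=\lceil20d/\varepsilon\rceil$, $k=\lceil24/\eta^2\rceil$ and $k'=\lceil2\eta^{-2}\ln(20/\varepsilon)\rceil$. Two subroutines produce reports.

**Cross$(c',c)$**, for covered $c'$ and uncovered $c$. Obtain $\pi'=\mathrm{FineTune}(c',c,\hat\pi(c'))$ and play it $k$ times in $c$. If its mean return is at least $\bar G-\eta/4$, report $(c,\pi')$ as $+$. Otherwise report $(c',\hat\pi(c'))$ as $-$.

**Check$(c)$**, for covered $c$. Play $\hat\pi(c)$ $k'$ times in $c$. If its mean return is below $\bar G-3\eta/2$, report $(c,\hat\pi(c))$ as $-$.

Cross makes a report whether or not fine-tuning succeeds. It plays only in $c$, since a failure there is evidence against the starting policy.

**Algorithm 1 (Path bisection).** Repeat $T$ times:

1. Record $\hat\pi$. Sample a path $(c_0,\dots,c_L)$ with $c_0\in S$ and $c_L\sim\nu$.
2. If $c_L$ is covered, run Check$(c_L)$.
3. Otherwise bisect, keeping a covered left endpoint and an uncovered right endpoint. When they are adjacent, run Cross on them.

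Output a uniformly random recorded policy.

Bisection makes at most $\lceil\log_2L\rceil$ queries to the predictor and plays no episodes. Coverage need not be monotone along the path.

**Algorithm 2 (Any menu).** Repeat until $T$ policies are recorded:

1. Let $U$ be the set of uncovered contexts.
2. If $\nu(U)>\varepsilon$, let $b=\kappa(U)$ and choose $\rho\in\mathcal P$ with $\rho(\partial_bU)\ge1/b$. Draw from $\rho$ until some $c\in\partial_bU$ appears. Run Cross$(c',c)$ for a context $c'\notin U$ with $m(c',c)\le b$.
3. Otherwise record $\hat\pi$, draw $c\sim\nu$, and run Check$(c)$ if $c$ is covered.

Output a uniformly random recorded policy.

### 4.4 Theoretical Analysis

We now answer the following question.

> *Must a learner pay for the distance between the easy tasks and the target?*

All $O(\cdot)$ constants in this section are absolute. Proofs are in Appendix A.

**Theorem 4.1 (Length can be free).** Let Assumptions 4.1 and 4.2 hold. Suppose the learner can sample independent finite paths from $S$ to a target $c_L\sim\nu$, with every step of cost at most $m_0$, and can reset to any context on them. Then Algorithm 1 has error $\varepsilon$, calls FineTune at most $21d$ times in expectation, and has cost
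$$O\big(d\,(m_0+v)\big).$$

**Remark 4.1.** The paths may be arbitrarily long and may come from any coupling. In the second example of Section 4.2, the cost does not depend on $\Lambda$. Some paths may also be invalid. If the fine-tuning guarantee fails on a $\beta$ fraction of them, the error is at most $\varepsilon+10\beta$, with at most $(\varepsilon+10\beta)T$ expected calls.

The *$n$-fold copy* of a problem has contexts $\mathcal C\times[n]$, easy set $S\times[n]$ and target $\nu\otimes\mathrm{Unif}[n]$. Costs are given by $m$ within a copy and are infinite between copies. A menu $\mathcal P$ extends to $\{\rho\otimes\delta_i:\rho\in\mathcal P,\ i\in[n]\}$. This does not increase $\kappa_\varepsilon$, because a set of mass above $\varepsilon$ has mass above $\varepsilon$ in some copy.

**Theorem 4.2 (The cost of a menu).** Fix any finite $\mathcal C$ and any $S,m,\nu,\mathcal P$, all known to the learner.

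(a) If Assumptions 4.1 and 4.2 hold and $\kappa_\varepsilon<\infty$, Algorithm 2 has error $2\varepsilon$ and cost $O(d(\kappa_\varepsilon+v))$.

(b) Let $\bar G=1$. For all integers $d\ge1$ and $1\le b<\kappa_{2\varepsilon}$, there is a finite class on the $d$-fold copy that satisfies both assumptions and on which every learner with error $\varepsilon$ has cost at least $db/14$. The class has two actions and horizon $O(\log 2b)$.

**Corollary 4.2.1.** If $\mathcal P$ contains all point masses, then $\kappa_\varepsilon=\min\{b:\nu(r_b=\infty)\le\varepsilon\}$.

With individual choice of tasks, only the hardest unavoidable step matters. The corollary and Theorem 4.2(b) show that the term $dm_0$ in Theorem 4.1 is optimal for $m_0\ge2$ and $\varepsilon<1/2$.

Now interpret the copy index as an instance of a task, such as a layout or a random seed. Under *shared pacing*, the learner chooses any distribution $\rho$ on $\mathcal C$, and the environment draws the instance. The menu is $\{\rho\otimes\mathrm{Unif}[n]\}$. It contains every interpolation that treats all instances alike. Define
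$$K_\varepsilon=\min\{b\ge1:\ \mathbb E_\nu\min(r_b,b)\le\varepsilon b\}.$$

**Theorem 4.3 (The cost of shared pacing).** Let $\mathcal C$ be finite.

(a) If $K_\varepsilon<\infty$, then for every $n$ and every class on the $n$-fold copy satisfying both assumptions, shared pacing achieves error $2\varepsilon$ at cost $O(d(K_\varepsilon+v))$. Besides the target, one distribution suffices. It spreads mass along shortest paths from $S$.

(b) Let $\bar G=1$. For all integers $d\ge1$ and $1\le b<K_{2\varepsilon}$, there is a class on the $bd$-fold copy that satisfies both assumptions and on which every learner with shared pacing and error $\varepsilon$ has cost at least $db/14$.

(c) Suppose all finite costs equal $m_0$, and $r_{m_0}\le L$ on the support of $\nu$. Let $W=W_{m_0}$. If $\varepsilon<W/L$, then $K_\varepsilon=\max\{m_0,\lceil W/\varepsilon\rceil\}$.

**Remark 4.2.** In the setting of (c), with $2\varepsilon<W/L$, the worst-case cost of shared pacing lies between
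$$\Omega\big(d(m_0+W/\varepsilon)\big)\quad\text{and}\quad O\big(d(m_0+W/\varepsilon+v)\big).$$
So the Wasserstein distance determines the sample complexity of these curricula, and training along shortest paths is optimal among them, up to the verification term. On the same classes, Algorithm 1 costs $O(d(m_0+v))$. The ratio between the two costs is unbounded as $W$ grows.

**Remark 4.3.** The mixtures $(1-\alpha)\mu+\alpha\nu$ also move at constant speed in the 1-Wasserstein distance. Distances between consecutive stages therefore cannot explain why this baseline performs poorly in [1]. The cut constant does. If $\mu$ is supported on $S$ and $r_b\ge2$ on the support of $\nu$, then $U=\mathcal C\setminus S$ shows that this menu has $\kappa_\varepsilon>b$.

## 5 A Policy-Gradient Version

### 5.1 Does Bisection Help without a Model Class or a Fine-Tuning Routine?

Let $J(c,\theta)$ be the return of a contextual policy with parameter $\theta$. The parameter lies in the ball $\Theta$ of radius $R$ around $\theta_0$. The learner samples independent curves $\gamma:[0,1]\to\mathcal C$ with $\gamma(1)\sim\nu$ and can reset anywhere on them. This section uses the following assumption in place of Assumptions 4.1 and 4.2.

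**Assumption 5.1.** For known $\Gamma,\Lambda>0$, every curve $\gamma$ and every context $c$ on it:

(i) $J(c,\cdot)$ is differentiable and log-concave on $\Theta$. One episode gives an unbiased gradient estimate $g$ with $\mathbb E\|g\|^2\le\Gamma^2$.

(ii) $J(\gamma(0),\theta_0)\ge\bar G\ge4\eta$. One parameter $\theta^\star\in\Theta$, common to all curves, satisfies $J(c,\theta^\star)\ge\bar G$.

(iii) $J(\gamma(s),\theta)$ is $\Lambda$-Lipschitz in $s$ for every $\theta\in\Theta$.

Part (i) allows sparse rewards. Take linear dynamics with independent log-concave noise and initial state, and actions $a_h=\Phi_h(c)\theta+\sigma\xi_h$ with standard Gaussian $\xi_h$. Let the return indicate that the trajectory lies in a convex set. Then $J(c,\cdot)$ is log-concave, because marginals of log-concave functions are log-concave [23]. The REINFORCE estimator [24] satisfies $\mathbb E\|g\|^2\le\sum_h\|\Phi_h(c)\|_F^2/\sigma^2$.

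Set
$$d_\Theta=\max\{1,\,4\Gamma^2R^2/\eta^2\},\qquad q=\lceil\log_2(16(\Lambda+\Gamma R+1)/\eta)\rceil,\qquad T'=\lceil2d_\Theta/\varepsilon\rceil,$$
and let $\tau=\bar G-3\eta/2$. Every estimate below averages $\lceil32\eta^{-2}\ln(4T'(q+1)/\varepsilon)\rceil$ fresh episodes.

**Algorithm 3 (REINFORCE with bisection).** Start from $\theta=\theta_0$ and repeat $T'$ times:

1. Record $\theta$ and sample $\gamma$. Define
$$z(s)=\begin{cases}(\gamma(0),\ \theta_0+s(\theta-\theta_0)),&0\le s\le1,\\ (\gamma(s-1),\ \theta),&1\le s\le2.\end{cases}$$
2. Estimate $J(z(2))$. If the estimate is at least $\tau$, end the round.
3. Halve $[0,2]$ a total of $q$ times. Keep the right half when the estimate at the midpoint is at least $\tau$, and the left half otherwise.
4. Obtain $g$ from one fresh episode at $z(s)$, where $s$ is the final right endpoint. Replace $\theta$ by the projection of $\theta+\frac{\eta}{2\Gamma^2}g$ onto $\Theta$.

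Output a uniformly random recorded parameter.

**Theorem 5.1.** Under Assumption 5.1, Algorithm 3 has error $\varepsilon$ and cost
$$O\!\left(\frac{d_\Theta}{\eta^2}\Big(q+\frac1\varepsilon\Big)\log\frac{d_\Theta\,q}{\varepsilon}\right).$$

The Lipschitz constant $\Lambda$, which plays the role of path length, enters only through its logarithm.

### 5.2 How Large Can the Gap Be?

Fix $p\ge2$ and $L=2^p$. Contexts are pairs $(x,u)\in[0,1]^2$. The source has $x=0$, the target has $x=1$, and $u$ is uniform in both. Let $\lambda(x,u)$ be $(L+1)x-Lu$ clipped to $[0,1]$. An episode consists of one action $a\in\mathbb R^p$ and returns
$$\mathbf 1\{\|a-\lambda(x,u)\theta^\star\|\le1/5\},$$
where $\theta^\star$ is an unknown point of the unit ball. Take $\bar G=0.99$ and $\eta=0.2$. Shared pacing means choosing the law of $x$ while $u$ is independent and uniform. It includes all Euclidean Wasserstein barycenters of the source and the target.

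**Proposition 5.2.** On this family, Algorithm 3 has error $1/4$ at cost $O(p^3\log p)$, using straight lines from any coupling of source and target. Every learner with shared pacing and error $1/4$ has cost at least $(2^{p-1}-1)/8$.

## 6 Conclusion and Limitation

Under local fine-tuning and finite Littlestone dimension, the Wasserstein distance is the worst-case price of making many task instances advance together. A learner that follows individual paths does not pay it, and does not need those paths to be short.

The results have several limits. The return threshold must be known, and Assumption 4.1 excludes solutions that cannot be continued to adjacent tasks. Algorithms 1 and 2 need not be computationally efficient, and we do not prove that the verification term is optimal. The lower bounds in Section 4 are worst-case over model classes and use copies of the task graph. A ground metric that distinguishes instances can produce a menu outside shared pacing, in which case Theorem 4.2 applies instead of Theorem 4.3.

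Finally, VC dimension cannot replace $d$. Let context $j\in\{0,\dots,L\}$ reward the first $j$ bits of a secret string. One episode suffices to fine-tune from $j-1$ to $j$. The sets of secrets giving label $+$ to different pairs are nested or disjoint, so the VC dimension is one. Yet each episode reveals at most one bit, so solving context $L$ takes $\Omega(L)$ episodes.

## A Proofs

### A.1 Preliminaries

We use two further lemmas. They are proved in Appendix A.5, together with Lemma 4.1.

**Lemma A.1 (Reliability).** Conditionally on the history before a call:

* Cross makes a false report with probability at most $1/10$.
* Check makes a false report with probability at most $\varepsilon/20$.
* If $J(c,\hat\pi(c))<\bar G-2\eta$, Check$(c)$ makes a report with probability at least $1/2$.

**Lemma A.2 (Hard class).** Let $\bar G=1$ and let $b\ge1$ be an integer. Suppose $U\subseteq\mathcal C\setminus S$ satisfies $\nu(U)>2\varepsilon$ and $\rho(\partial_bU)\le1/b$ for all $\rho\in\mathcal P$. Then there is a class on the $d$-fold copy with the properties stated in Theorem 4.2(b).

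### A.2 Proof of Theorems 4.1 and 4.2

**Step 1: counting reports.** In either algorithm, let $X$ be the number of calls to Cross, $Y$ the number of reports by Check, and $\ell$ the number of false reports. First restrict these counts to a fixed finite number of iterations, so that they are bounded. There are at most $T$ calls to Check. Lemmas 4.1 and A.1 give
$$X+Y\le5(d+\ell),\qquad \mathbb E\ell\le\tfrac1{10}\mathbb EX+\tfrac{\varepsilon}{20}T.$$
Taking expectations and rearranging,
$$\mathbb EX+2\,\mathbb EY\le10d+\tfrac12\varepsilon T\le\varepsilon T\le21d.\tag{1}$$
By monotone convergence, (1) holds for the whole run. In particular, Algorithm 2 terminates almost surely.

**Step 2: Algorithm 1.** Let $\hat\pi_t$ be the policy recorded in round $t$. Given the past, the endpoint $c_L$ has law $\nu$. If it is uncovered, Cross is called. If it is covered and $J(c_L,\hat\pi_t(c_L))<\bar G-2\eta$, Check reports with probability at least $1/2$. Hence
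$$\sum_{t=1}^T\mathbb E\operatorname{err}(\hat\pi_t)\le\mathbb EX+2\,\mathbb EY\le\varepsilon T.$$
The expected number of episodes is at most $21d(m_0+k)+Tk'=O(d(m_0+v))$. This proves Theorem 4.1.

For Remark 4.1, count every report made on an invalid path as false. This adds at most $\beta T$ to $\mathbb E\ell$, and replaces the bound $\varepsilon T$ in (1) by $(\varepsilon+10\beta)T$.

**Step 3: Algorithm 2.** Each recorded policy leaves target mass at most $\varepsilon$ uncovered. The argument of Step 2, applied to covered targets, bounds the output's expected error by $\varepsilon+2\,\mathbb EY/T\le2\varepsilon$.

Whenever the algorithm prepares a call to Cross, $U$ avoids $S$ and has mass above $\varepsilon$, so $b\le\kappa_\varepsilon$. That iteration uses at most $b$ draws in expectation and at most $b+k$ further episodes. The cost is therefore at most
$$21d(2\kappa_\varepsilon+k)+T(k'+1)=O(d(\kappa_\varepsilon+v)).$$
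This proves Theorem 4.2(a).

**Step 4: the lower bound.** If $1\le b<\kappa_{2\varepsilon}$, some $U$ has $\nu(U)>2\varepsilon$ and $\kappa(U)>b$. Then $\rho(\partial_bU)<1/b$ for all $\rho\in\mathcal P$, and Lemma A.2 gives Theorem 4.2(b). ∎

**Proof of Corollary 4.2.1.** With point masses, $\kappa(U)\le b$ exactly when $\partial_bU\ne\emptyset$. If $\nu(r_b=\infty)\le\varepsilon$, every $U$ of mass above $\varepsilon$ contains a context reachable from $S$ by steps of cost at most $b$. A path to that context enters $U$ through $\partial_bU$. Otherwise, $U=\{r_b=\infty\}$ has mass above $\varepsilon$ and $\partial_bU=\emptyset$. ∎

### A.3 Proof of Theorem 4.3

**Part (a).** Put $b=K_\varepsilon$, $a=\nu(r_b>b)$ and $Z=\mathbb E_\nu[r_b\mathbf 1\{r_b\le b\}]$. By definition, $Z+ab\le\varepsilon b$. If $Z=0$, the target mass outside $S$ is at most $\varepsilon$, so $\kappa_\varepsilon=1$. Assume $Z>0$.

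For each $c$ with $r_b(c)\le b$, fix a shortest path from $S$ to $c$ with steps of cost at most $b$. Put mass $\nu(c)/Z$ on each vertex of this path after the first. Summing over $c$ gives a probability distribution $\bar\rho$.

Let $U$ be a set of non-easy contexts in the $n$-fold copy, with target mass above $\varepsilon$. If $(c,u)\in U$ and $r_b(c)\le b$, the chosen path in copy $u$ contains a vertex of $\partial_bU$ after its first. Therefore
$$(\bar\rho\otimes\mathrm{Unif})(\partial_bU)\ge\frac{\varepsilon-a}{Z}\ge\frac1b.$$
The menu consisting of $\bar\rho\otimes\mathrm{Unif}$ and the target thus has $\kappa_\varepsilon\le b$. Apply Theorem 4.2(a).

**Part (b).** We use a randomly placed level-set cut, as in the standard proof of max-flow min-cut duality. On the $b$-fold copy, let
$$U=\{(c,u):\ r_b(c)\ge u\},\qquad u\in\{1,\dots,b\}.$$
This set contains no easy context. Its target mass is $\mathbb E_\nu\min(r_b,b)/b$, which exceeds $2\varepsilon$ because $b<K_{2\varepsilon}$.

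If $(c,u)\in\partial_bU$, then $r_b(c)\ge u$, and $c$ is one step of cost at most $b$ from some $c'$ with $r_b(c')<u$. Hence $r_b(c)=u$. Every distribution $\rho\otimes\mathrm{Unif}[b]$ therefore gives $\partial_bU$ mass at most $1/b$.

Apply Lemma A.2 to the $b$-fold copy with this menu. Its $d$-fold copy is the $bd$-fold copy of the original problem. Shared pacing there is the special case in which the learner picks among the $d$ copies uniformly at random.

**Part (c).** For $b<m_0$, we have $r_b=\infty$ outside $S$. Thus $\mathbb E\min(r_b,b)/b=\nu(\mathcal C\setminus S)\ge W/L>\varepsilon$.

For $b\ge m_0$, we have $r_b=r_{m_0}$, and the defining inequality holds whenever $b\ge W/\varepsilon$. Suppose $b<W/\varepsilon$. If $b\ge L$, then $\mathbb E\min(r_b,b)=W>\varepsilon b$. If $b<L$, then $\mathbb E\min(r_b,b)\ge bW/L>\varepsilon b$. ∎

### A.4 Proofs for Section 5

**Proof of Theorem 5.1.** Call a round *accurate* if all its estimates are within $\eta/8$ of their means. There are at most $T'(q+1)$ estimates. By Hoeffding's inequality, all rounds are accurate with probability at least $1-\varepsilon/2$.

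**Step 1: bisection finds an intermediate return.** Let $f(s)=J(z(s))$. Since $\|\nabla J\|\le\Gamma$, the function $f$ is $(\Lambda+\Gamma R)$-Lipschitz, and $f(0)\ge\bar G$. In an accurate round that makes an update, the left endpoint always has $f\ge\tau-\eta/8$, and the right endpoint has $f\le\tau+\eta/8$. After $q$ halvings, the two values differ by at most $\eta/8$. Writing $z(s)=(c,\theta')$ for the final right endpoint,
$$\bar G-2\eta\le J(c,\theta')\le\bar G-\eta.$$

**Step 2: the gradient points towards $\theta^\star$.** Abbreviate $j=J(c,\theta')\ge\bar G/2$ and $\nabla=\nabla_\theta J(c,\theta')$. For any $\vartheta\in\Theta$ with $J(c,\vartheta)\ge\bar G$, log-concavity gives
$$\langle\nabla,\vartheta-\theta'\rangle\ge j\ln(\bar G/j)\ge\frac j{\bar G}(\bar G-j)\ge\frac\eta2.\tag{2}$$
If $s\ge1$, then $\theta'=\theta$, and (2) gives $\langle\nabla,\theta^\star-\theta\rangle\ge\eta/2$. If $0<s<1$, then $c=\gamma(0)$ and
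$$\theta^\star-\theta=(\theta^\star-\theta')+\tfrac{1-s}{s}(\theta_0-\theta').$$
Applying (2) to both $\theta^\star$ and $\theta_0$ gives the same conclusion.

**Step 3: counting updates.** We use the usual Perceptron potential. Projection does not increase the distance to $\theta^\star$. With step size $\alpha=\eta/(2\Gamma^2)$, an update in an accurate round changes $\|\theta-\theta^\star\|^2$, in conditional expectation, by at most
$$-\alpha\eta+\alpha^2\Gamma^2=-\frac{\eta^2}{4\Gamma^2}.$$
The accuracy of a round is determined before its gradient episode is drawn. The potential starts at most at $R^2$ and is nonnegative. So the expected number of updates before the first inaccurate round is at most $d_\Theta$.

In an accurate round, a target with return below $\bar G-2\eta$ triggers an update. Hence both the sum of the expected errors of the recorded parameters and the expected total number of updates are at most
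$$d_\Theta+\varepsilon T'/2\le\min\{\varepsilon T',\,3d_\Theta\}.$$
In expectation, the algorithm makes at most $T'+3d_\Theta q$ estimates and plays at most $3d_\Theta$ gradient episodes. This gives the stated cost. ∎

**Proof of Proposition 5.2.** *Upper bound.* Use the policy $a=\lambda\theta+\sigma\xi$, with $\xi$ standard Gaussian, $\sigma=1/(50\sqrt p)$, $\theta_0=0$ and $R=1$. Then $J=F(\lambda(\theta-\theta^\star))$, where $F(w)=\Pr(\|w+\sigma\xi\|\le1/5)$.

The function $F$ is smooth, log-concave and $50p$-Lipschitz. Markov's inequality gives $F(0)\ge1-25p\sigma^2=0.99$. Since $\lambda=0$ on the source, Assumption 5.1(ii) holds. The REINFORCE estimate is the return times $\lambda\xi/\sigma$, so $\Gamma=50p$ is valid. Along a straight line from source to target, $\lambda$ is $(2L+1)$-Lipschitz, so $\Lambda=100p(2L+1)$ is valid. Thus $d_\Theta=O(p^2)$ and $q=O(p)$, and Theorem 5.1 applies.

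*Lower bound.* Draw $\theta^\star$ uniformly from a maximal $1/2$-separated subset of the unit ball. By comparing volumes, this set has at least $2^p$ points. Suppose a learner has cost $N$, and put $n=\lfloor4N\rfloor$. It exceeds $n$ episodes with probability at most $1/4$.

Couple its first $n$ episodes with a *null run*, in which contexts with $\lambda>0$ always return zero. The null run is independent of $\theta^\star$. The two runs agree unless the null run does one of the following.

* It draws a context with $0<\lambda<1$. For any $x$, this has probability at most $1/L$ per draw.
* It plays within $1/5$ of $\theta^\star$ when $\lambda=1$. This has probability at most $2^{-p}$ per episode.

In each target context, the null run's output has return at least $0.59$ for at most one candidate $\theta^\star$. Therefore
$$\tfrac34\le1-\mathbb E\operatorname{err}\le\tfrac14+(2n+1)2^{-p},$$
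which gives $8N+1\ge2^{p-1}$. ∎

### A.5 Proof of Auxiliary Lemmas

**Proof of Lemma 4.1.** For $V\subseteq\mathcal M$ and a pair $z=(c,\pi)$, let $V_{z,y}$ be the set of models in $V$ that give $z$ the label $y$. If $V$ is nonempty, at most one of $V_{z,+}$ and $V_{z,-}$ has the same dimension as $V$. Otherwise, joining their shattered trees below $z$ would give a deeper tree for $V$.

The predictor keeps a list of items $(V,w)$ with $V\ne\emptyset$, initially the single item $(\mathcal M,1)$. An item has mass $w\,8^{\operatorname{Ldim}V}$. It votes $+$ on $z$ if $\operatorname{Ldim}V_{z,+}=\operatorname{Ldim}V$, and $-$ otherwise. A pair is trusted if at least half of the total mass votes $+$. Every item votes $+$ on the known solutions of easy contexts, so $S$ is always covered.

After a report $(z,y)$, replace each item that voted against $y$ by the two items $(V_{z,y},w)$ and $(V,w/8)$. Omit the first if its class is empty. For such an item, $\operatorname{Ldim}V_{z,y}\le\operatorname{Ldim}V-1$, so its replacements have at most a quarter of its mass. At least half of the mass voted against $y$. Each report therefore multiplies the total mass by at most $5/8$.

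After $\ell$ false reports, some item contains the true model and has $w\ge8^{-\ell}$. To see this, follow the first replacement after a true report and the second after a false one. After $t$ reports in total,
$$8^{-\ell}\le8^d(5/8)^t,\qquad\text{so}\qquad t\le\frac{\ln8}{\ln(8/5)}(d+\ell)\le5(d+\ell).\qquad ∎$$

**Proof of Lemma A.1.** By Hoeffding's inequality, the mean in Cross deviates by $\eta/4$ in a specified direction with probability at most $e^{-k\eta^2/8}\le e^{-3}<0.05$.

Suppose first that $J(c',\hat\pi(c'))\ge\bar G-\eta$. With probability at least $0.9$, the returned policy has return at least $\bar G$ and passes the test. The report $+$ is then true.

Suppose instead that $J(c',\hat\pi(c'))<\bar G-\eta$. A report $-$ is then true. A report $+$ is false only if a policy with return below $\bar G-\eta/2$ passes the test, which has probability at most $0.05$.

In Check, a false report requires a downward deviation of $\eta/2$. Missing a policy with return below $\bar G-2\eta$ requires an upward deviation of $\eta/2$. Each has probability at most $e^{-k'\eta^2/2}\le\varepsilon/20$. ∎

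**Proof of Lemma A.2.**

**Step 1: the class.** Let $H$ be the least integer with $2^{H-1}\ge4b$. A model is a list of secrets $\omega_1,\dots,\omega_d\in\{0,1\}^H$. In context $(c,i)$, the agent takes $H$ binary actions, and the state records the context and the actions taken so far.

* If $c\notin U$, the return is $1$.
* If $c\in U$, the return is $1$ when the action string equals $\omega_i$, and $0$ otherwise. After the last action, the terminal state displays $\omega_i$ with probability $\min\{1,3/m_U(c)\}$, where $m_U(c)=\min_{c'\notin U}m(c',c)$.

**Step 2: the assumptions hold.** Every policy solves the contexts outside $U$, including the easy ones. Consider a step of finite cost into $c\in U$.

If $c'\notin U$, the routine plays $m(c',c)\ge m_U(c)$ episodes. It sees the secret with probability at least $1-e^{-3}>0.95$. If $c'\in U$, a policy with return at least $1-\eta$ in $c'$ plays the secret with probability above $1/2$. Its most likely action string is therefore the secret, and this can be computed without any episodes. So Assumption 4.1 holds.

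Now follow the all-$+$ branch of a shattered tree. At each node, both labels are possible given the earlier labels. The node's context must therefore lie in $U$, in a copy whose secret those labels have not determined. The label $+$ then determines that secret. The branch has at most $d$ nodes, so Assumption 4.2 holds.

**Step 3: secrets are discovered slowly.** Draw the secrets independently and uniformly, and let $N$ be the number of episodes. Suppose $\mathbb EN<db/14$. We help the learner by *opening* copy $i$, that is, by revealing $\omega_i$, after any episode in that copy in which:

1. a fresh draw lands in $\partial_bU$;
2. the secret is displayed;
3. the action string equals the secret; or
4. the number of episodes in that copy reaches $2^{H-1}$.

Given the history, including these revelations, the secret of a closed copy is uniform on the strings not yet tried there. There are at least $2^{H-1}$ of them. No previously drawn context in a closed copy lies in $\partial_bU$.

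Consider an episode in a closed copy, conditionally on the past. Event 1 has probability at most $1/b$. If it does not occur, the context is outside $U$ or has $m_U(c)>b$, so event 2 has probability at most $3/b$. Event 3 has probability at most $2^{1-H}\le1/(4b)$. Event 4 opens at most $N/(4b)$ copies in total. Summing over episodes, the expected number of opened copies is at most
$$\frac{9}{2b}\,\mathbb EN<\frac d3.$$

**Step 4: closed copies are unsolved.** In a context of $U$, a policy has return at least $1-2\eta>1/2$ for at most one value of the secret. In a closed copy, the output therefore fails on each such context with conditional probability at least $1-2^{1-H}\ge3/4$. Consequently,
$$\mathbb E\operatorname{err}(\hat\pi)\ge\tfrac23\cdot\tfrac34\,\nu(U)>\varepsilon.$$
A learner with error $\varepsilon$ in every model must thus have $\mathbb EN\ge db/14$ on average over the secrets, and hence in some model. ∎
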